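\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Maximum Throughput and Hidden Terminals\\
in Adversarial Networks with Conflict Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chlebus, Kowalski and Rokicki showed that a distributed algorithm can run a multiple access channel at exactly its full capacity with bounded queues.
We determine which networks with conflict graphs have this property.
One graph tells which stations conflict, and a second graph, containing the first, tells which stations hear each other.
Stations are synchronous, know both graphs, can listen while transmitting, and communicate only by transmissions that are subject to the conflicts.
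A leaky-bucket adversary with burst parameter~$b$ injects packets with prescribed multi-hop routes, and injection rate~$1$ is the capacity of an offline centralized scheduler.
A network has hidden terminals if some maximal conflict-free set contains two stations that conflict with a common station and are not connected by hearing within the set.
We prove that stability at rate~$1$ is possible if and only if there are no hidden terminals.
Without them, a deterministic algorithm with one control bit per message keeps $\cO(b+1)$ packets queued.
With them, every algorithm, even with shared randomness and unlimited control bits, can be forced to have $\Omega(t^{1/4})$ packets queued at time~$t$.
For networks with hidden terminals we also show that the optimal queue size at rate $1-\eps$ is $\Theta(b+1/\sqrt{\eps})$, for $b\ge 2$ and deterministic algorithms that know~$\eps$ and have unlimited control bits.
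All implied constants depend on the network.
In particular, when stations hear exactly those they conflict with, throughput~$1$ is achievable only in disjoint unions of multiple access channels.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

In a network with interference, some pairs of stations cannot use the medium in the same round, while other pairs can.
A multiple access channel is the extreme case in which all pairs conflict, and a wired network is the extreme case in which none do.
Stations need to coordinate their transmissions, and they can do so only through the medium they compete for.

We study such networks under adversarial injection of packets, with rates scaled so that rate~$1$ is the most that a centralized scheduler knowing the future can sustain.
An algorithm has throughput~$1$ if it keeps the queues bounded at this rate.
Such an algorithm cannot set aside rounds for coordination, however rarely, because capacity once lost need never be regained.

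Chlebus, Kowalski and Rokicki~\cite{CKR09} discovered that throughput~$1$ is nevertheless achievable on a multiple access channel.
Their algorithm leaves a reserve of packets at stations, so that a station asked about its queue can answer by a bit attached to a useful transmission.
It relies on there being one transmitter at a time, heard by everybody, and one capacity constraint.
We ask which networks allow coordination at no cost in capacity.

The answer is a combinatorial form of the hidden terminal problem, which was identified by Tobagi and Kleinrock~\cite{TK75}.
Suppose that stations $p$ and~$r$ transmit concurrently and both conflict with a station~$q$.
To hand the medium over to~$q$ without loss, they have to stop in the same round.
We show that they cannot do this reliably unless they can communicate while they transmit.
Our main result is that nothing else prevents throughput~$1$, for any conflict graph and any prescribed routes, provided that conflicting stations hear each other.

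\paragraph{Related work.}

Adversarial queuing originates with Borodin et al.~\cite{BKRSW01} and Andrews et al.~\cite{AAFLLK01}.
Gamarnik~\cite{Gam03} gave a distributed policy that is stable at rate~$1$ in every wired network.

Deterministic broadcasting on an adversarial multiple access channel was introduced in~\cite{CKR12}.
The paper closest to ours is~\cite{CKR09}, which shows that queues of size $\Theta(n^2+b)$ are necessary and sufficient at rate~$1$ for $n$ stations.
It also shows that, against leaky-bucket adversaries, a stable algorithm needs control bits and cannot guarantee delivery of every packet.
Bie\'nkowski et al.~\cite{BJKK18} extended the upper bound to unrestricted injections in a competitive setting.
Chlebus et al.~\cite{CHJKK19} obtained throughput~$1$ under energy constraints, and Anantharamu et al.~\cite{ACKR19} bounded queues and latency at rates below~$1$.
All these papers concern one channel.

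For multi-hop radio networks, Chlebus et al.~\cite{CCGJK17} and Cholvi et al.~\cite{CGJK19} proved stability at rates strictly below thresholds determined by the lengths of routes, or by the degree or the chromatic number of the conflict graph.
The Max-Weight policy of Tassiulas and Ephremides~\cite{TE92} selects transmitters using the current queue sizes.
Andrews et al.~\cite{AJS07} and Lim et al.~\cite{LJA14} proved it stable against adversaries below capacity, and~\cite{AJS07} also covers critical load for fixed traffic in a fixed network.
In these analyses, learning the queue sizes costs nothing.
Distributed algorithms based on carrier sensing, such as those of Jiang and Walrand~\cite{JW10} and Shah et al.~\cite{SST11}, handle stochastic arrivals in the interior of the capacity region.
We know of no earlier distributed algorithm that is stable at the exact capacity of general conflict graphs while paying for its own communication.

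\begin{table}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c||c|c|}
\hline
& \textsf{rate $1$} & \textsf{rate $1-\eps$, deterministic}\\
\hline\hline
\textsf{no hidden terminals} & stable : possible, queues $\Theta(b)$ & queues $\Theta(b)$\\
\hline
\textsf{hidden terminals} & stable : impossible, even randomized & queues $\Theta(b+1/\sqrt{\eps})$\\
\hline
\end{tabular}
\caption{\label{tab:results}
Optimal performance in a fixed network of the model of Section~\ref{sec:technical}, for $b\ge 2$.
The implied constants depend on the network.}
\end{table}

\paragraph{Summary of the results.}

Table~\ref{tab:results} gives the classification.
For every network without hidden terminals we construct a deterministic algorithm that uses one control bit per message, does not know~$b$, and keeps $\cO(b+1)$ packets queued at rate~$1$ (Theorem~\ref{thm:one-bit}).
Its queues are therefore bounded on every sequence of injections on which any schedule has bounded queues.
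These networks include multiple access channels, wired networks, and all networks in which hearing reaches distance two in the conflict graph.

With hidden terminals, no randomized algorithm is stable at rate~$1$, even for single-hop traffic with $b=1$ (Theorem~\ref{thm:impossible}).
At rate $1-\eps$, deterministic algorithms need queues of order $1/\sqrt{\eps}$ (Theorem~\ref{thm:lower}).
This order is attained in every network by an algorithm that knows~$\eps$ and uses unlimited control bits (Theorem~\ref{thm:upper}).

The constants in our upper bounds are at least exponential in the number of stations, and we do not restrict local computation.
For a single channel the bound of~\cite{CKR09} is much smaller.

\paragraph{Structure of the document.}

Section~\ref{sec:technical} defines the model and prepares the tools.
Section~\ref{sec:without} treats networks without hidden terminals, and Section~\ref{sec:with} treats the others.
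Open problems are in Section~\ref{sec:conclusion}.

\section{Technical Preliminaries}
\label{sec:technical}

Time~$t$ means the end of round~$t$.
The interval $\tau=(s,t]$ consists of the $|\tau|=t-s$ rounds $s+1,\dots,t$.
Constants, including those implied by asymptotic notation, depend only on the network.

\paragraph{Networks.}

A \emph{network} consists of a \emph{conflict graph}~$G$ and a \emph{hearing graph}~$H$ on a set $V=\{1,\dots,n\}$ of stations.
Both graphs are undirected and known to the stations, and every edge of~$G$ is an edge of~$H$.
Independence of sets always refers to~$G$.

In each round a station either pauses or transmits a message, which consists of control bits and at most one packet.
A transmission by~$v$ is \emph{successful} if no $G$-neighbor of~$v$ transmits in the same round.
A successful message is heard by~$v$ and by all its $H$-neighbors, whether or not they are transmitting, and they can tell who sent it.
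Our algorithms need no other feedback.
Our lower bounds hold even if each station also sees the unsuccessful messages of its $H$-neighbors.

Packets are injected at the ends of rounds.
A packet carries its \emph{route}, which is a simple path $(v_1,\dots,v_k)$ in~$H$ with $k\ge1$.
It is injected into~$v_1$, and a successful transmission of it by~$v_i$ moves it to~$v_{i+1}$, or delivers it if $i=k$.
Until then it is \emph{queued}.
The number of routes is denoted by~$P$.

\paragraph{Adversaries.}

The \emph{load} $A_v(\tau)$ is the number of packets injected during~$\tau$ whose routes contain~$v$.
Let $0<\rho\le 1$ and let $b\ge0$ be an integer.
An adversary of \emph{type $(\rho,b)$} obeys one restriction: for every interval~$\tau$, the vector $A(\tau)$ is a sum of the indicator vectors of at most $\rho|\tau|+b$ independent sets.
For a complete graph~$G$ and one-station routes, this is the leaky-bucket adversary of~\cite{CKR09}.
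For a graph~$G$ without edges it is that of~\cite{AAFLLK01}, with stations in the role of links.

An algorithm is \emph{stable} against an adversary if the number of queued packets is bounded in each execution.
It has \emph{throughput~$1$} if it is stable against type $(1,b)$ for every~$b$.
No more can be asked.
If some schedule, even an offline one, never has more than $B$ packets queued, then it serves the load of any interval~$\tau$ within~$\tau$, up to $nB$ transmissions, and so the injections are of type $(1,nB)$.

A \emph{weight vector} is a vector $a\in\mathbb{Z}_{\ge0}^V$.
We write $a(S)=\sum_{v\in S}a_v$, and $\alpha_a(U)$ for the largest weight of an independent subset of~$U$.
Every adversary satisfies
\begin{equation}
\label{eq:load}
\sum_{v\in U}a_vA_v(\tau)\le\alpha_a(U)\,(|\tau|+b)\qquad\text{for all }U\subseteq V .
\end{equation}
An independent set of weight $\alpha_a(V)$ is \emph{$a$-optimal}.
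Algorithms break ties between sets by a fixed order.

\paragraph{Hidden terminals.}

Let $I$ be a maximal independent set.
Its \emph{clusters} are the connected components of the subgraph of~$H$ induced by~$I$.
The \emph{territory} $T(C)$ of a cluster~$C$ consists of~$C$ and all the $G$-neighbors of its members.
The territories cover~$V$, because $I$ is maximal.
A network has \emph{hidden terminals} if two clusters of some maximal independent set have intersecting territories.
Otherwise the territories of every maximal independent set partition~$V$.

\begin{lemma}
\label{lem:territories}
Let $I$ be a maximal independent set in a network without hidden terminals.
\begin{enumerate}
\item[(a)] If $C$ is a cluster and $S\subseteq T(C)$ is independent, then $(I\setminus C)\cup S$ is independent.
It is maximal if $S$ is maximal in $T(C)$.
\item[(b)] The set $I$ is $a$-optimal if and only if $a(C)=\alpha_a(T(C))$ for every cluster~$C$.
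In that case $a(S\cap T(C))=a(C)$ for every $a$-optimal set~$S$ and every cluster~$C$.
\end{enumerate}
\end{lemma}

\begin{proof}
No station of $T(C)$ conflicts with a member of $I\setminus C$.
Every station outside $T(C)$ belongs to $I\setminus C$ or conflicts with a member of it.
This gives~(a), and (a) gives the necessity of the condition in~(b).
If the condition holds, then every independent set~$S$ satisfies $a(S)=\sum_C a(S\cap T(C))\le\sum_C a(C)=a(I)$, with equality only if it holds term by term.
\end{proof}

\paragraph{Tickets.}

We separate the scheduling of stations from the order of hops by virtual queues, as Sinha and Modiano~\cite{SM18} do.
Injecting a packet creates one \emph{ticket} for each station on its route, although only the first of these stations knows about it at that time.
In our algorithms a successful transmission may \emph{spend} one ticket of the sender.
The message then contains a packet with the same route as the ticket, if the sender holds one.
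Packets move in no other way.
Let $x_v(t)$ be the number of unspent tickets of~$v$ at time~$t$.

\begin{lemma}
\label{lem:tickets}
If $x_v(t)\le X$ for all $v$ and~$t$, then at most $nP(X+1)$ packets are queued at any time.
\end{lemma}

\begin{proof}
Fix a route $(v_1,\dots,v_k)$ and consider only its packets and tickets.
Let $F_0(t)$ count the packets injected by time~$t$, and let $F_i(t)$ count those transmitted by~$v_i$.
We prove $F_0(t)-F_i(t)\le i(X+1)$ by induction on~$i$.

Let $s\le t$ be the last round in which $v_i$ spent a ticket without holding a packet.
Put $s=0$ if there is none, as is always the case for $i=1$.
At time~$s$ station $v_i$ holds at most one packet, so $F_i(s)\ge F_{i-1}(s)-1$.
During $(s,t]$ it spends at least $F_0(t)-X-F_0(s)$ tickets, each with a packet.
Hence $F_0(t)-F_i(t)\le F_0(s)-F_{i-1}(s)+X+1$.
\end{proof}

\paragraph{How queues can grow.}

The next lemma shows that if $x(t)$ gets large, then one fixed integer weighting of it increases during an interval in which $x(t)$ is nearly proportional to these same weights.
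It is a relative of the perceptron cycling theorem~\cite{BL70}.
As Frank and Tardos do in~\cite{FT87}, we obtain small weights by simultaneous approximation.
We use Dirichlet's theorem~\cite{Sch80}: for every $\xi\in\mathbb{R}^n$ and integer $Q\ge2$ there are an integer $1\le k\le Q^n$ and a vector $a\in\mathbb{Z}^n$ with $\|k\xi-a\|_\infty\le1/Q$.
The norm $\|\cdot\|$ is Euclidean.

\begin{lemma}
\label{lem:growth}
For every $0<\delta<1$ there is $M=M(n,\delta)\ge1$ with the following property.
Let $\Lambda>0$, and let $x(0)=0,x(1),x(2),\dots$ be nonnegative vectors with $\|x(t)-x(t-1)\|\le\Lambda/M$.
Suppose that $t_1$ is the first time with $\|x(t_1)\|\ge\Lambda$.
Then there are a time $t_0<t_1$, a real $\mu\ge\Lambda/M$, and a weight vector $a\ne0$ with $a(V)\le M$, such that
\[
\|x(t)-\mu a\|_1\le\delta\mu\quad\text{for }t_0\le t\le t_1,
\qquad\text{and}\qquad
a\cdot\bigl(x(t_1)-x(t_0)\bigr)\ge\Lambda/M .
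\]
\end{lemma}

\begin{proof}
Put $\theta=\delta/(2n)$, $Q=\lceil 8n/\theta\rceil$, $M=16nQ^n/\theta^2$ and $y=x(t_1)$.
Apply Dirichlet's theorem to $y/\|y\|_\infty$, and let $\mu=\|y\|_\infty/k$.
Then $a$ is nonnegative, its largest entry is~$k$, and $\|y-\mu a\|\le\theta\mu/8$.
Also $\mu\ge\Lambda/(nQ^n)$, which means that $\Lambda/M\le\theta^2\mu/16$.

Let $t_0$ be the least time such that $\|x(t)-y\|\le\theta\mu$ for all $t_0\le t\le t_1$.
For these $t$ we have $\|x(t)-\mu a\|_1\le\frac98\sqrt n\,\theta\mu\le\delta\mu$.
Since $\|y\|\ge\mu$, we have $t_0\ge1$, and so $d=y-x(t_0)$ has norm at least $\theta\mu-\Lambda/M\ge\theta\mu/2$.
By the choice of~$t_1$,
\[
2\,y\cdot d=\|d\|^2+\|y\|^2-\|x(t_0)\|^2\ge\|d\|^2 .
\]
Therefore $\mu\,a\cdot d\ge\|d\|\,(\|d\|/2-\theta\mu/8)\ge\theta^2\mu^2/16$, and $a\cdot d\ge\Lambda/M$.
\end{proof}

We will contradict the last inequality of the lemma by the following accounting.
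Fix a weight vector $a\ne0$ and an interval $\sigma=(s,t]$.
A station is \emph{good} if it belongs to some $a$-optimal set, and \emph{bad} otherwise.
A round is \emph{lossy} if the stations that spend tickets in it have total weight less than $\alpha_a(V)$.
Write $A(\sigma)$ as a sum of exactly $|\sigma|+b$ independent sets, padding with empty sets.
The number $z$ of these sets that are not $a$-optimal is the \emph{slack} of~$\sigma$.
Then
\begin{equation}
\label{eq:slack}
z\ge(1-\rho)|\sigma|,\qquad\text{and}\qquad A_j(\sigma)\le z\quad\text{for every bad station }j .
\end{equation}
Weights are integers, so $a\cdot A(\sigma)\le\alpha_a(V)(|\sigma|+b)-z$.
If $\sigma$ contains $\lambda$ lossy rounds, it follows that
\begin{equation}
\label{eq:balance}
a\cdot\bigl(x(t)-x(s)\bigr)\le a(V)\,(b+\lambda)-z .
\end{equation}

\section{No Hidden Terminals}
\label{sec:without}

Throughout this section the network has no hidden terminals.
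We first allow any number of control bits, and then reduce it to one.

\paragraph{Stable algorithm.}

The algorithm is called \textsc{Poll-If-Room}$(\ell)$, where $\ell\ge n$ is an integer.
It normally lets a heaviest independent set transmit, where the weights are the numbers of tickets that stations have announced and not spent.
The difficulty is that a silent station may be collecting packets unnoticed.
It can be polled only by switching to a lighter set that contains it.
We poll it when the announced traffic leaves room for it to have received a number of packets proportional to the weight given up.
The analysis shows that the polls which lose capacity are paid for by the slack of the adversary.

We need some constants.
Weight vectors order the subsets of~$V$ in only finitely many ways.
Fix a finite set $\cU$ of weight vectors in which every weight vector~$a$ has a \emph{representative}~$u$, meaning that $a(S)\ge a(S')$ if and only if $u(S)\ge u(S')$, for all $S,S'\subseteq V$.
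Let
\[
D=\max_{u\in\cU}u(V),\qquad
\delta=\frac1{16n^2P^2D},\qquad
M=M(n,\delta),\qquad
\kappa=\frac{\delta}{2n^3PM} .
\]

Time is divided into \emph{steps} of $\ell$ rounds.
In each step the members of one maximal independent set transmit in every round, with or without packets, and the other stations pause.
So all transmissions succeed.

A station \emph{knows} a ticket of its own if it is first on the route, or if its predecessor on the route has announced its ticket for the same packet.
A station that transmits in a step \emph{announces} all its unannounced tickets that it knew when the step began, by sending their number for each route.
In each round of the step it spends an announced ticket, if it has one.

The announcements of a station, and the rounds in which it transmitted, are known to all its $G$-neighbors.
During a step the transmitters send what they know about themselves and their $G$-neighbors, and relay what they hear from each other.
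After $n$ rounds every station knows the cluster of transmitters in whose territory it lies, and has this information about the whole territory.
The stations of a territory can therefore make the decisions below unanimously.

The algorithm maintains a maximal independent set~$I$ of \emph{holders}, initially a fixed one.
The holders transmit unless stated otherwise.
An execution is a sequence of \emph{phases} of $L=(2^n+1)n\ell$ rounds.
Within a phase, $w_v$ denotes the number of announced and unspent tickets of~$v$ at the beginning of the phase.
A phase has two parts.

\emph{Improving} consists of $2^n$ sweeps of $n$ steps each.
At the end of the $v$th step of a sweep, the cluster~$C$ whose territory contains~$v$ is replaced in~$I$ by a $w$-heaviest maximal independent subset of $T(C)$, if that subset is strictly heavier than~$C$.
By Lemma~\ref{lem:territories}, the set $I$ remains maximal independent, and it is $w$-optimal after any sweep without replacements.
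Each replacement increases $w(I)$, so there are at most $2^n-2$ of them.
Thus $I$ is $w$-optimal and fixed during the last sweep.

\emph{Polling} consists of one step for each station~$j$.
Suppose that $j$ is not a holder, and that it lies in the territory $T=T(C)$.
Let $J$ be a $w$-heaviest maximal independent subset of~$T$ that contains~$j$, and call $g=w(C)-w(J)\ge0$ the \emph{gap} of~$j$.
Let $\tau$ run from the beginning of the latest earlier phase in which the same set~$C$ polled~$j$, or from time~$0$ if there is none, to the beginning of the current phase.
Let $\hat A_v(\tau)$ be the number of tickets announced by~$v$ during~$\tau$.
Let $\beta(\tau)$ be the largest number announced by one station of~$T$ in one step of~$\tau$, or~$0$ if $\tau$ is empty.
Let $\cU(C,j)$ consist of those $u\in\cU$ for which $u(C)=\alpha_u(T)$ and every independent subset of~$T$ containing~$j$ is strictly $u$-lighter than~$C$.
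Cluster~$C$ \emph{polls}~$j$ if
\begin{equation}
\label{eq:test}
u(C)\,|\tau|-\sum_{v\in T}u_v\hat A_v(\tau)+nPD\,\beta(\tau)\ \ge\ \kappa g
\qquad\text{for all }u\in\cU(C,j).
\end{equation}
In that case $(I\setminus C)\cup J$ transmits in the step of~$j$.
The set of holders does not change.
This completes the algorithm.

We first bound the number of unannounced tickets.
Put $E=2L+(D+1)b$.
A \emph{boundary} is a time at which a step begins.
For a boundary~$t$, let $g_j(t)$ be the gap of~$j$ in the last phase completed by time~$t$.
Put $g_j(t)=0$ if there is no such phase, or if $j$ ended it as a holder.

\begin{lemma}
\label{lem:unannounced}
Let $s\le t$ be boundaries and let $\pi$ be a route.
Suppose that $g_j(t')\le\gamma$ for every station $j$ on~$\pi$ and every boundary $t'\in[s,t]$.
Then, at time~$t$, each station on~$\pi$ has at most $n(\kappa\gamma+E)$ unannounced tickets of packets injected with route~$\pi$ after time~$s$.
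\end{lemma}

\begin{proof}
Consider any evaluation of~\eqref{eq:test}.
Group the packets injected before~$\tau$ by their route and by the number of stations that had announced them when $\tau$ began.
Each further station on the route announces a whole group in a single step.
Hence $\hat A_v(\tau)\le A_v(\tau)+nP\beta(\tau)$ for $v\in T$.
If the inequality in~\eqref{eq:test} fails for~$u$, we obtain
\[
u(C)\,|\tau|-\sum_{v\in T}u_vA_v(\tau)<\kappa g .
\]
Increasing $u_j$ by~$1$ does not change $\alpha_u(T)$, so \eqref{eq:load} gives $A_j(\tau)+\sum_{v\in T}u_vA_v(\tau)\le u(C)(|\tau|+b)$.
Thus $A_j(\tau)\le\kappa g+Db$ whenever $j$ is not polled.

Let $f_j(t')$ be the beginning of the last step completed by the boundary~$t'$ in which $j$ transmitted, or~$0$ if there is none.
We claim that
\begin{equation}
\label{eq:silent}
A_j\bigl((f_j(t'),t']\bigr)\le\kappa g_j(t')+E .
\end{equation}
If no phase has been completed, or if $j$ transmitted in the last completed one, then the interval has at most $2L$ rounds and the load is at most $2L+b$.
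Otherwise $j$ was not polled in that phase.
The interval~$\tau$ of its test begins no later than $f_j(t')$ and ends at most $2L$ rounds before~$t'$, which proves~\eqref{eq:silent}.

Now let $v_i$ be the $i$th station on~$\pi$.
Put $s_i=t$, and $s_{k-1}=f_{v_k}(s_k)$ for $k=i,\dots,1$.
By induction on~$k$, a packet injected with route~$\pi$ by time $s_0$ is announced by~$v_k$ by time~$s_k$.
So the packets to be counted were injected in the intervals $(s_{k-1},s_k]$ with $s_k\ge s$.
Each of these contains at most $\kappa\gamma+E$ of them, by~\eqref{eq:silent}.
\end{proof}

\begin{theorem}
\label{thm:stable}
In a network without hidden terminals, algorithm \textsc{Poll-If-Room}$(\ell)$ has $\cO(\ell+b)$ unspent tickets and queued packets at all times against the adversary of type $(1,b)$.
\end{theorem}

\begin{proof}
Let $\Lambda=c(\ell+b)$ for a sufficiently large constant~$c$.
The constants implied in this proof do not depend on~$c$.
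By Lemma~\ref{lem:tickets}, it suffices to show that $\|x(t)\|$ never reaches~$\Lambda$.
Suppose that it does.
One round changes $x$ by at most $n(b+1)\le\Lambda/M$ in norm, so Lemma~\ref{lem:growth} provides $t_0$, $t_1$, $\mu$ and~$a$.
Let $z$ be the slack of $\sigma=(t_0,t_1]$.
We show that the number of lossy rounds in~$\sigma$ satisfies
\begin{equation}
\label{eq:lossy}
\lambda=\cO\bigl(\ell\,(1+z/\mu)\bigr).
\end{equation}
Call a phase \emph{inner} if it is contained in~$\sigma$.
If there is none, then $|\sigma|<2L$ and \eqref{eq:lossy} holds.
Otherwise let $t^*$ be the end of the first inner phase.

\smallskip\noindent\emph{The announced weights are accurate.}
In a phase that begins before~$t_1$, every gap is at most $w(V)\le n\Lambda$.
By Lemma~\ref{lem:unannounced} with $s=0$, the total number of unannounced tickets at any boundary up to~$t_1$ is at most
\begin{equation}
\label{eq:hidden}
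n^2P(\kappa n\Lambda+E)=\frac{\delta\Lambda}{2M}+n^2PE\le\delta\mu .
\end{equation}
Hence $\|w-\mu a\|_1\le2\delta\mu$ in every inner phase.
For all $S,S'\subseteq V$ this gives
\begin{equation}
\label{eq:order}
\begin{aligned}
a(S)>a(S')&\ \Longrightarrow\ w(S)-w(S')\ge\mu/2,\\
a(S)=a(S')&\ \Longrightarrow\ |w(S)-w(S')|\le2\delta\mu .
\end{aligned}
\end{equation}
In particular, if $a_v>0$ then $w_v\ge\mu/2\ge L$, and so $v$ spends a ticket in every round of the phase in which it transmits.

\smallskip\noindent\emph{Only polls of bad stations are lossy.}
By~\eqref{eq:order}, a $w$-optimal set is $a$-optimal, and a replacement that increases $w(I)$ does not decrease $a(I)$.
So $I$ is $a$-optimal from the polling part of the first inner phase to the end of the last one.
Consider a station $j\notin I$ in the polling part of an inner phase, with $C$, $T$, $J$ and~$g$ as in the algorithm.

If $j$ is good, then by Lemma~\ref{lem:territories}(b) some maximal independent subset of~$T$ containing~$j$ has $a$-weight $a(C)$.
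By~\eqref{eq:order}, $a(J)=a(C)$ and $g\le2\delta\mu$.
Polling~$j$ causes no lossy round.

If $j$ is bad, then by Lemma~\ref{lem:territories}(a) every independent subset of~$T$ containing~$j$ is strictly $a$-lighter than~$C$.
Hence $g\ge\mu/2$, and the representative $u$ of~$a$ belongs to $\cU(C,j)$.

Thus, apart from at most $3L$ rounds, all lossy rounds of~$\sigma$ belong to polls of bad stations in inner phases after~$t^*$.

\smallskip\noindent\emph{Large announcements are rare.}
Call a ticket \emph{regular} if it is created after~$t^*$ and its route has only good stations.
Apply Lemma~\ref{lem:unannounced} with $s=t^*$ and $\gamma=2\delta\mu$.
In one step within $(t^*,t_1]$, a station announces at most $\beta_0=nP(2\kappa\delta\mu+E)$ regular tickets.
By the choice of~$\delta$,
\begin{equation}
\label{eq:batch}
nPD\,\beta_0=\kappa\mu/8+n^2P^2DE\le\kappa\mu/4 .
\end{equation}
Any other ticket announced in such a step either was unannounced at~$t^*$, or belongs to a packet injected in~$\sigma$ with a bad station on its route.
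By \eqref{eq:hidden} and~\eqref{eq:slack}, there are at most $\mu+n^2z$ such tickets in total.

\smallskip\noindent\emph{Counting the polls.}
Fix a set $C$ and a bad station~$j$, and suppose that $C$ polls $j$ in $m\ge2$ inner phases after~$t^*$.
The intervals tested at the last $m-1$ of these polls are consecutive and disjoint, and their union is an interval $\tau'\subseteq(t^*,t_1]$.
Their values of~$\beta$ sum to at most $(m-1)\beta_0+\mu+n^2z$.
Add the $m-1$ inequalities~\eqref{eq:test} for the representative~$u$ of~$a$, and use \eqref{eq:batch} and $g\ge\mu/2$.
With $T=T(C)$, we obtain
\begin{equation}
\label{eq:sum}
(m-1)\,\frac{\kappa\mu}{4}\le u(C)\,|\tau'|-\sum_{v\in T}u_v\hat A_v(\tau')+nPD(\mu+n^2z) .
\end{equation}
By~\eqref{eq:hidden}, $\hat A_v(\tau')\ge A_v(\tau')-\mu$.
By Lemma~\ref{lem:territories}(b), every $a$-optimal set~$S$ satisfies $u(S\cap T)=u(C)$.
The definition of slack therefore gives $\sum_{v\in T}u_vA_v(\sigma)\ge u(C)(|\sigma|-z)$.
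Subtract~\eqref{eq:load} for the two intervals that make up $\sigma\setminus\tau'$, recalling that $\alpha_u(T)=u(C)$.
This yields
\[
\sum_{v\in T}u_vA_v(\tau')\ge u(C)\,(|\tau'|-z-2b) .
\]
So the right side of~\eqref{eq:sum} is $\cO(\mu+z+b)$.
Since $b\le\mu$, we get $m=\cO(1+z/\mu)$.
There are at most $n2^n$ pairs $(C,j)$ and each poll takes $\ell$ rounds, which proves~\eqref{eq:lossy}.

\smallskip
Finally, Lemma~\ref{lem:growth} together with \eqref{eq:balance} and~\eqref{eq:lossy} gives
\[
\frac{c(\ell+b)}{M}\le\cO(\ell+b)+\cO(\ell/\mu)\cdot z-z .
\]
Since $\ell/\mu\le M/c$, this is false for large~$c$.
\end{proof}

\paragraph{One control bit.}

Different components of~$H$ do not interact, so we may assume that $H$ is connected.
We need a way for a silent station to interrupt everybody, which costs nothing while it is not used.

An \emph{alarm window} consists of $2n^2$ rounds in which a fixed independent set is scheduled to transmit.
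Some stations may enter the window \emph{alarmed}.
A station that is not alarmed follows the schedule and uses the control bit~$0$.
An alarmed station~$v$ transmits exactly in the rounds congruent to $v$ modulo~$n$, and sends only the bit~$1$.
A station becomes alarmed when its own transmission fails or when it hears a~$1$.

\begin{lemma}
\label{lem:alarm}
In any network with connected~$H$, if some station enters an alarm window alarmed, then all stations leave it alarmed.
Otherwise none does, and all scheduled transmissions succeed.
\end{lemma}

\begin{proof}
An alarmed station~$v$ transmits twice in the next $2n$ rounds.
The first transmission alarms every scheduled $G$-neighbor of~$v$ that was not alarmed yet.
So no $G$-neighbor interferes with the second one, which alarms all $H$-neighbors of~$v$.
The diameter of~$H$ is less than~$n$.
The second statement is immediate.
\end{proof}

Algorithm \textsc{One-Bit-Poll} works in \emph{stages} $k=1,2,\dots$.
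Stage~$k$ runs \textsc{Poll-If-Room}$(\ell)$ with $\ell=\ell_k=h^k$, where $h$ is a large integer constant.
The first $2n^2$ rounds of each step form an alarm window.
A station enters it alarmed if it has more than $\ell^2$ packets or more than $\ell^2$ known unspent tickets.
After an alarm, the next stage starts from the initial state at the end of the window.
All tickets are discarded, and the queued packets are treated as injected in the first round of the new stage, with the remaining parts of their routes.
If there is no alarm, the control information of the step is sent in its remaining rounds, one bit per message, in the form given in the next proof.

\begin{theorem}
\label{thm:one-bit}
In a network without hidden terminals, the deterministic algorithm \textsc{One-Bit-Poll} uses one control bit per message and has $\cO(b+1)$ packets queued at all times against the adversary of type $(1,b)$, for every~$b$.
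\end{theorem}

\begin{proof}
We first show that the control information fits into a step.
While a stage has had no alarm, all announcements and all values of $w_v$ and~$\beta$ are at most~$\ell^2$, and $\kappa g\le n\ell^2$.
The only large numbers in~\eqref{eq:test} are $|\tau|$ and $\hat A_v(\tau)$, and we replace them as follows.

Fix $C$ and~$j$, and let $T=T(C)$.
For a round in which the set $S$ transmits, consider the subgraph of~$G$ induced by the symmetric difference $(S\cap T)\mathbin{\triangle}C$.
Let $m_Z$ be the number of rounds of~$\tau$ in which the set $Z$ is a component of this subgraph.
Let $y_v$ be the number of rounds of~$\tau$ in which $v$ transmits, minus $\hat A_v(\tau)$.
Then
\[
u(C)\,|\tau|-\sum_{v\in T}u_v\hat A_v(\tau)
=\sum_{Z:\,m_Z>0}\bigl(u(Z\cap C)-u(Z\setminus C)\bigr)\,m_Z+\sum_{v\in T}u_v\,y_v .
\]
For $u\in\cU(C,j)$ the coefficients on the right are nonnegative integers, because $C\mathbin{\triangle}Z$ is an independent subset of~$T$.
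Moreover $y_v\ge-w_v\ge-\ell^2$.
Truncate every $m_Z$ and $y_v$ from above at $(n+D)\ell^2$.
If this changes the sum, then the sum is at least $n\ell^2\ge\kappa g$ both before and after truncation.
So the outcome of~\eqref{eq:test} does not change.

Each of these numbers is known to some member of~$C$.
The members of~$C$ know~$\tau$, since they take part in all polls by~$C$.
The number $y_v$, and the largest announcement of~$v$ in~$\tau$, are known to any member of~$C$ that equals~$v$ or conflicts with it.
Every component~$Z$ contains a member of~$C$, because each station of $T\setminus C$ conflicts with one.
Every edge of the subgraph has an end in~$S$, so $Z$ lies in one territory of~$S$.
That member of~$C$ learns the cluster of this territory during the step, and can compute $Z$ from it.

Hence each transmitter has to contribute only $\cO(1)$ numbers of $\cO(\log\ell)$ bits, for all pairs $(C,j)$ together.
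Relaying a table of these contributions $n$ times takes $\cO(\log\ell)$ rounds, which is at most $\ell-2n^2$ when $h$ is large.

It remains to bound the queues.
At any time in stage~$k$, at most $3\ell_k$ rounds have passed since the beginning of the last window without an alarm, or since time~$0$.
At most $n\ell_k^2$ packets were queued then.
So $\cO(\ell_k^2+b)$ packets are queued throughout stage~$k$, with a constant independent of~$h$.
Until an alarm, stage $k+1$ is therefore an execution of \textsc{Poll-If-Room}$(\ell_{k+1})$ against an adversary of type $(1,\cO(\ell_k^2+b))$.
By Theorem~\ref{thm:stable}, it has $\cO(\ell_{k+1}+\ell_k^2+b)$ packets and tickets.
Take the least $k\ge1$ with $\ell_k^2\ge b$.
For large~$h$ the last bound is at most $\ell_{k+1}^2=h^2\ell_k^2$, so stage $k+1$ never ends if it is reached.
Since $\ell_{k+1}^2\le h^4(b+1)$, the theorem follows.
\end{proof}

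The one bit cannot be removed in general, as is shown in~\cite{CKR09} for a channel with two stations.

\section{Hidden Terminals}
\label{sec:with}

The lower bounds in this section allow unlimited control bits and use only one-station routes.

\paragraph{Impossibility for injection rate~$1$.}

Let the network have hidden terminals.
Choose a maximal independent set~$I$, a cluster~$X$ of it, and a station $q\notin I$ that conflicts with some $p\in X$ and some $r\in Y=I\setminus X$.
Let $N$ be the set of $G$-neighbors of~$q$ in~$I$.
Give weight~$1$ to each packet at a station of~$I$, and weight $|N|$ to each packet at~$q$.
No other packets will be injected.
Let $W$ be the total weight of the queued packets, so that at least $W/n$ packets are queued.

A round delivers weight at most~$|I|$, and we call it \emph{full} if it delivers exactly that much.
In a full round there are two possibilities.
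Either $q$ delivers a packet, and then both $p$ and~$r$ pause, or all the stations of~$I$ deliver packets.
In the latter case no other station transmits, because $I$ is maximal, so nothing is communicated between $X$ and~$Y$.

For an integer $B\ge1$, a \emph{block} consists of $4B^2$ rounds, numbered from~$1$.
Injections in a block follow a \emph{scenario} $(i,k)$, where $0\le i\le 2B^2$ and $k\in\{i,i+1\}$.
One packet is injected
\begin{itemize}
\item into $q$ in each round of $(i,i+B]$;
\item into each station of $N\cap X$ in each round outside $(i,i+B]$;
\item into each station of $N\cap Y$ in each round outside $(k,k+B]$;
\item into each station of $I\setminus N$ in every round.
\end{itemize}
The first $t$ rounds of a block bring weight at least $t|I|$.
So during a block $W$ never falls below its initial value, and a block with a round that is not full increases~$W$ by at least~$1$.

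Any sequence of blocks is of type $(1,1)$.
Indeed, for $v\in N$ the stations $v$ and~$q$ together receive one packet per round, except for rounds with two packets and rounds with none, and these two kinds alternate.
Thus $A_v(\tau)+A_q(\tau)\le|\tau|+1$.
The load of~$\tau$ is covered by $A_q(\tau)$ copies of $(I\setminus N)\cup\{q\}$ and $|\tau|+1-A_q(\tau)$ copies of~$I$.

The next proof uses a chain of indistinguishable scenarios, as do the impossibility proofs in~\cite{CKR09} and the argument for the coordinated attack problem~\cite{HM90}.

\begin{lemma}
\label{lem:block}
Suppose that a deterministic algorithm begins a block with $W<B$.
Then at least a fraction $1/(12B)$ of the scenarios produce a round that is not full.
\end{lemma}

\begin{proof}
Divide the first $2B^2$ rounds into $2B$ intervals of $B$ rounds.
In scenario $(2B^2,2B^2)$, station~$q$ receives nothing during these rounds, and it starts with fewer than $B$ packets.
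So it delivers nothing in at least $B$ of the intervals.
Let $(s,s+B]$ be one of them, and consider the chain of scenarios
\[
(s,s),\ (s,s+1),\ (s+1,s+1),\ (s+1,s+2),\ \dots,\ (s+B,s+B).
\]
They all agree up to time~$s$.
Suppose that all their rounds are full.
For each of them, let $e$ be the first round after~$s$ in which $q$ delivers a packet, with $e=\infty$ if the block has none.

We claim that consecutive scenarios have the same~$e$.
They have the same injections into~$X$ or the same injections into~$Y$.
Assume the former, as the latter is symmetric with $r$ in place of~$p$.
Let $e$ be the smaller of their two values, and assume that it is finite.
In the rounds strictly between $s$ and~$e$, exactly the stations of~$I$ transmit in both scenarios, so the stations of~$X$ hear only each other.
By induction on rounds, their states at time $e-1$ are the same in both scenarios.
Station~$p$ pauses in round~$e$ in one scenario, hence in both.
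The round is full, so $q$ delivers a packet in both.
This proves the claim.

The last scenario of the chain agrees with $(2B^2,2B^2)$ up to time $s+B$, so $e>s+B$.
In scenario $(s,s)$, station~$q$ therefore has at least $B$ packets at time $s+B$.
But in this scenario every round brings and delivers weight exactly~$|I|$, so still $W<B$.
This is a contradiction.

Each of at least $B$ chains thus contains a scenario with a round that is not full.
A scenario lies in at most two chains, and there are at most $6B^2$ scenarios.
\end{proof}

\begin{theorem}
\label{thm:impossible}
Consider any algorithm for a network with hidden terminals, possibly randomized with shared random bits.
There is a fixed sequence of injections of type $(1,1)$ for which, with probability~$1$, the number of packets queued at time~$t$ is $\Omega(t^{1/4})$ as $t\to\infty$.
\end{theorem}

\begin{proof}
For $B=2,4,8,\dots$ in turn, use $24B^2$ blocks with parameter~$B$, and choose all scenarios uniformly and independently.
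Fix the random bits of the algorithm.
By Lemma~\ref{lem:block}, a block that begins with $W<B$ increases~$W$ with conditional probability at least $1/(12B)$.
So the probability that $W<B$ after all the blocks with parameter~$B$ is at most the probability that a binomial variable with mean $2B$ is less than~$B$.
By the Chernoff bound, this is at most $\exp(-B/4)$.

By the Borel--Cantelli lemma, almost surely for all large~$B$ we have $W\ge B$ from the end of these blocks on.
They end at time $\Theta(B^4)$, which gives the stated growth.
This holds for every choice of the random bits.
By Fubini's theorem, it holds with probability~$1$ for some fixed choice of the scenarios.
\end{proof}

Theorems \ref{thm:one-bit} and~\ref{thm:impossible} give the characterization.

\begin{corollary}
\label{cor:characterization}
A network admits an algorithm of throughput~$1$ if and only if it has no hidden terminals.
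\end{corollary}

\begin{corollary}
\label{cor:ranges}
If every two stations at distance at most two in~$G$ hear each other, then throughput~$1$ is achievable.
If $H=G$, then it is achievable if and only if $G$ is a disjoint union of cliques.
\end{corollary}

\begin{proof}
In the first case, two members of a maximal independent set with a common $G$-neighbor lie in the same cluster.
In the second case all clusters are single stations.
Any two nonadjacent stations extend to a maximal independent set, so hidden terminals exist exactly when $G$ has an induced path on three stations.
\end{proof}

\paragraph{Injection rates below~$1$.}

We now determine what hidden terminals cost when a fraction $0<\eps<1$ of the capacity is spare.

\begin{theorem}
\label{thm:lower}
In a network with hidden terminals, the adversary of type $(1-\eps,b)$ with $b\ge2$ can force any deterministic algorithm to have $\Omega(b+1/\sqrt\eps)$ packets queued.
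\end{theorem}

\begin{proof}
The adversary can inject $b$ packets at once, so it suffices to prove the bound $\Omega(1/\sqrt\eps)$ for small~$\eps$.
Take the largest integer~$B$ with $4(n+1)B^2+1\le1/\eps$.
Repeat a period that consists of $n+1$ blocks followed by one round without injections.
An interval~$\tau$ contains at least $\eps|\tau|-1$ of these added rounds, so the injections are of type $(1-\eps,2)$.
While $W<B$, Lemma~\ref{lem:block} lets the adversary increase~$W$ in every block, and the added round decreases~$W$ by at most~$n$.
Hence $W$ reaches $B=\Omega(1/\sqrt\eps)$.
\end{proof}

The matching algorithm is called \textsc{Wake-On-Demand}$(\eps)$.
It works in every network, and we again assume that $H$ is connected.
For this algorithm, put
\[
M=M(n,1/4),\qquad K=2n^2PM,\qquad L=4n^2+\left\lceil\sqrt{6n^2(P+1)M/\eps}\,\right\rceil .
\]
A \emph{frame} consists of $L$ rounds, and an \emph{epoch} consists of $L$ frames.
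Stations and routes are \emph{awake} or \emph{asleep}, and all of them fall asleep when an epoch begins.
The components of the subgraph of~$H$ induced by the awake stations are \emph{groups}.
Stations in different groups do not conflict.

Tickets are \emph{published} by the assemblies and exchanges defined below, and only published tickets are spent.
Each of these operations also sets $w_v$, for every participating station~$v$, to the number of its tickets published so far minus the number it spent before the current frame.
In an \emph{ordinary} round, a $w$-heaviest independent subset of each group transmits.
In ordinary rounds and in exchanges, each transmitter spends a published ticket if it has one.

The first station of each route counts the packets injected with this route.
If the route is asleep at the beginning of a frame and its counter is at least $KL$, then the route \emph{calls} and the counter is reset to zero.
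A frame proceeds as follows.
\begin{enumerate}
\item
The first $2n^2$ rounds are an alarm window with the ordinary schedule.
The first stations of the calling routes enter it alarmed.
\item
After an alarm, and also in the first frame of an epoch, the next $n^2$ rounds are an \emph{assembly}.
Otherwise they are ordinary.
In an assembly all stations transmit one at a time, in $n$ passes, and relay all they know.
This publishes all tickets created before the frame.
The calling routes then wake up.
For each station~$v$ on a calling route, the members of a $w$-heaviest independent set containing~$v$ wake up.
In the first frame of an epoch, the members of a $w$-optimal set wake up as well.
\item
The next $n^2$ rounds are an \emph{exchange}, which has $n$ passes of $n$ rounds.
The $v$th round of a pass is like an ordinary one, except that the group of~$v$, if $v$ is awake, uses a $w$-heaviest independent subset containing~$v$.
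Transmitters relay all they know, so information spreads through each group.
An awake route lies within one group, and the exchange publishes its tickets created before the frame.
\item
The remaining rounds are ordinary.
\end{enumerate}

\begin{theorem}
\label{thm:upper}
In every network, the deterministic algorithm \textsc{Wake-On-Demand}$(\eps)$, which uses unlimited control bits, has $\cO(b+1/\sqrt\eps)$ packets queued at all times against the adversary of type $(1-\eps,b)$.
\end{theorem}

\begin{proof}
In the frame preceding the current one, each route either was awake during the exchange, or began the frame with its counter below $KL$.
So at most $KL+2L+b$ packets of each route have unpublished tickets.
It follows that each value~$w_v$ differs from~$x_v$ by $\cO(L+b)$ while it is in use.

Suppose that $\|x(t)\|$ reaches $\Lambda=c(L+b)$, where $c$ is a large constant on which the implied constants do not depend.
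Take $t_0$, $t_1$, $\mu$ and~$a$ from Lemma~\ref{lem:growth} with $\delta=1/4$.
During $(t_0,t_1]$ the values~$w_v$ in use differ from $\mu a_v$ by at most $\mu/2$ in total.
So a set chosen as $w$-heaviest from some family is also $a$-heaviest in it.
Also, every station with $a_v>0$ always has a published unspent ticket.
Split $(t_0,t_1]$ into $\sigma_1$ and~$\sigma_2$ at the first beginning of an epoch at or after~$t_0$; either part may be empty.
We show that $a\cdot x$ increases by $\cO(L+b)$ over each part.
An epoch has at most $P+1$ assemblies, since each one after the first wakes a route.

Cut $\sigma_1$ at the beginnings of the frames with assemblies, into at most $P+1$ pieces.
Consider a piece~$\tau$, and let $R$ be the set of stations awake during the exchanges of its frames.
By~\eqref{eq:load}, the tickets created for~$R$ during~$\tau$ weigh at most $\alpha_a(R)(|\tau|+b)$.
The other tickets created belong to sleeping routes, each of which receives at most $KL+L+b$ packets during~$\tau$.
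Weight $\alpha_a(R)$ is spent in every round that is not among the first $4n^2$ of its frame.
There are at most $4n^2L$ exceptional rounds in an epoch.
So the increase over~$\sigma_1$ is $\cO(L+b)$.

Let $z$ be the slack of~$\sigma_2$.
After the first assembly of an epoch in~$\sigma_2$, the awake stations include an $a$-optimal set, so ordinary rounds are not lossy.
As long as only routes without bad stations have called in this epoch, every awake station belongs to an $a$-optimal set of awake stations.
Such a set meets each group in an $a$-heaviest independent subset of that group, so the rounds of exchanges are not lossy either.
By~\eqref{eq:slack}, a route with a bad station calls at most $1+z/(KL)$ times in~$\sigma_2$.
Each such call affects at most the $n^2L$ exchange rounds of its epoch.
We also count all assemblies, with the alarm windows before them, as lossy.
Since $|\sigma_2|\le z/\eps$ by~\eqref{eq:slack}, the number of lossy rounds in~$\sigma_2$ is at most
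\[
3n^2(P+1)\Bigl(1+\frac{z}{\eps L^2}\Bigr)+n^2LP\Bigl(1+\frac{z}{KL}\Bigr)\le\cO(L)+\frac zM .
\]
By~\eqref{eq:balance}, the increase over~$\sigma_2$ is $\cO(L+b)$.

For large~$c$ the total increase is less than $\Lambda/M$, contrary to Lemma~\ref{lem:growth}.
Lemma~\ref{lem:tickets} completes the proof, because $L=\cO(1/\sqrt\eps)$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Among networks in which conflicting stations hear each other, those that can be run at full capacity by a distributed algorithm are exactly those without hidden terminals.
The dividing line is the same for one control bit and for unlimited control bits, for deterministic and randomized algorithms, and for single-hop and multi-hop traffic.

Three questions remain.
We do not know which networks admit queues polynomial in~$n$ at rate~$1$, as the multiple access channel does.
For networks with hidden terminals, the optimal queue size of randomized algorithms at rate $1-\eps$ is open.
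Finally, we assumed that hearing is symmetric, and we do not know the characterization when it is not.

\end{document}
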